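\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\URBI}{\mathrm{URBI}}

\title{A Short Proof of Local Sufficiency\\ for Partial Strategyproofness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{MS20} proved that an $r$-locally partially strategyproof assignment mechanism is $r^2$-partially strategyproof, for every $r\in[0,1]$ and on the full domain of strict preferences.
We give a short, self-contained proof of this theorem.
It sorts a misreport from the bottom up and, at each swap, writes the agent's utility function as the difference of two functions to which the local constraints apply.
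We also simplify their proof that the exponent $2$ cannot be lowered when there are at least four objects.
Finally, for each fixed $r\in(0,1)$, we determine the best bound that can replace $r^2$ in all settings at once.
It equals $r$ exactly when $r^2+r^3\ge1$.
\end{abstract}

\noindent\textbf{Keywords:} Random Assignment, Partial Strategyproofness, Local Incentive Constraints, Local Sufficiency

\medskip
\noindent\textbf{JEL:} C79, D47

\section{Introduction}

An \emph{assignment mechanism} collects strict rankings of indivisible objects from a group of agents and gives each agent a lottery over the objects. No money changes hands.
Whether an agent gains from lying to such a mechanism can depend on how strongly it prefers one object to another.
\emph{SD-strategyproofness} rules out gains for all preference intensities, while \emph{LD-strategyproofness} does so only for agents who compare lotteries lexicographically.
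Between the two lies the \emph{$r$-partial strategyproofness} of \citet{MS21}.
It covers the agents whose normalized value for each object is at most $r$ times their value for the next better one.

Each of these requirements has a \emph{local} version, in which the only available lie is to exchange two adjacent entries of the true ranking.
With $m$ objects, this leaves $m-1$ misreports to check instead of $m!-1$.
It is therefore useful to know how much of the global requirement follows from the local one.

Nothing is lost for SD-strategyproofness \citep{Carroll12} or for LD-strategyproofness \citep{Cho12,Cho16}.
For partial strategyproofness, the main theorem of \citet{MS20} says that the local requirement with bound $r\in[0,1]$ implies the global one with bound $r^2$.
Their proof, the only one we know of, follows Carroll in joining the true utility function to one for the misreport by a line segment.
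Most of the work goes into showing that a suitable segment changes the ranking one swap at a time, and that it re-enters the admissible set of utility functions between any two swaps.
This takes five claims, including asymptotic comparisons of the times at which the segment crosses various hyperplanes.

The purpose of this paper is to prove the same theorem without that construction.
We treat each swap separately, and one explicit auxiliary function then suffices.
We add two complements.
The first is a simple example, for $m\ge4$ objects and $0<r\le1/4$, in which no global bound above $2r^2$ holds. It implies the tightness theorem of \citet{MS20}.
The second is the exact best bound that is valid across all settings for a fixed $r\in(0,1)$, which addresses a question they left open.
None of our proofs relies on an earlier result.

\section{Formal Model}

The model is that of \citet{MS20}.
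In a \emph{setting} $(N,M,q)$, there are $n\ge1$ agents in $N$ and $m$ objects in $M$.
Object $j$ has a positive integer capacity $q_j$, and $n\le\sum_{j\in M}q_j$.
We write $\mathcal P$ for the set of all strict \emph{preference orders} on $M$, and $P:a\succ b$ if the order $P$ puts $a$ above $b$.
A \emph{utility function} $u:M\to[0,\infty)$ is \emph{consistent} with $P$ if $P:a\succ b$ implies $u(a)>u(b)$.

An \emph{assignment} gives each agent $i$ a probability vector $x_i=(x_{i,j})_{j\in M}$, subject to $\sum_{i\in N}x_{i,j}\le q_j$ for every object $j$.
A \emph{mechanism} $\varphi$ maps each profile in $\mathcal P^N$ to an assignment, and $\varphi_i(P,P_{-i})$ is the lottery that $i$ obtains by reporting $P$ against the reports $P_{-i}$ of the others.
The expected utility of a lottery $x$ is written $u\cdot x=\sum_{j\in M}u(j)x_j$, and $e_j$ is the lottery that yields $j$ for sure.

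\section{Notions of Strategyproofness}

Partial strategyproofness is defined through a restriction on utility functions \citep{MS21}.

\begin{definition}[URBI]
For $r\ge0$, a utility function $u$ satisfies $\URBI(r)$ (\emph{uniformly relatively bounded indifference}) if
\[
u(b)-\min u\le r\,\bigl(u(a)-\min u\bigr)\qquad\text{whenever } u(b)<u(a).
\]
\end{definition}

The restriction weakens as $r$ grows, and every utility function satisfies it once $r\ge1$.

\begin{definition}[Partial Strategyproofness]
A mechanism $\varphi$ is \emph{$r$-partially strategyproof} if
\begin{equation}\label{eq:ic}
u\cdot\varphi_i(P,P_{-i})\ge u\cdot\varphi_i(Q,P_{-i})
\end{equation}
for every agent $i$, all reports $P_{-i}$, all $P,Q\in\mathcal P$, and every $u$ that is consistent with $P$ and satisfies $\URBI(r)$.
\end{definition}

The case $r=1$ is \emph{stochastic dominance (SD-) strategyproofness}.
\emph{Lexicographic dominance (LD-) strategyproofness} asks instead that, whenever the two lotteries in \eqref{eq:ic} differ, the truthful one gives more probability to the $P$-best object on which they differ.

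\begin{definition}[Local Versions]
Two preference orders are \emph{neighbors} if one arises from the other by swapping two adjacent objects.
A mechanism is \emph{$r$-locally partially strategyproof} if it meets the requirement of $r$-partial strategyproofness whenever $Q$ is a neighbor of $P$.
Local SD- and local LD-strategyproofness are defined in the same way.
\end{definition}

\section{Local Sufficiency}

For context, we recall what is known about the two classical notions.

\begin{fact}[\citealp{Carroll12}]\label{fact:sd}
Every locally SD-strategyproof mechanism is SD-strategyproof.
\end{fact}

\begin{fact}[\citealp{Cho12,Cho16}]
Every locally LD-strategyproof mechanism is LD-strategyproof.
\end{fact}

The theorem that we reprove contains Fact~\ref{fact:sd} as the case $r=1$.

\begin{theorem}[\citealp{MS20}]\label{thm:main}
In every setting and for every $r\in[0,1]$, each $r$-locally partially strategyproof mechanism is $r^2$-partially strategyproof.
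\end{theorem}

Appendix~\ref{app:main} contains the proof. Its idea is as follows.
In a misreport, find the \emph{lowest} adjacent pair that is in the wrong order, say $b$ above $a$.
All objects below this pair are worse than $a$, so they are worth at most $r^2u(a)$ when $\min u=0$.
This leaves just enough room to insert $b$ between $a$ and these objects, with value $r\,u(a)$.
After the objects above the pair are given large values, one local constraint applies to the modified utility function $u+v$, and the opposite one applies to the modification $v$ itself.
Together they show that correcting the pair cannot hurt an agent with utility function $u$.

Several ingredients come from earlier work.
Combining two opposite local constraints so that only $u$ remains is the device of \citet{Carroll12}.
Our sequence of swaps is the ``canonical transition'' of \citet{MS20} run backwards. They also use rapidly growing values, and the square enters their proof at the same configuration of three objects.
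That welfare changes monotonically along such a sequence is in the spirit of the mistake monotonicity of \citet{Cho16}.
What is new is that $v$ is chosen afresh for each swap and vanishes below $b$.
The auxiliary functions need not lie on a common line, so there are no crossing times to compute or compare.

We turn to the quality of the bound.

\begin{theorem}\label{thm:tight}
In every setting with $m\ge4$ objects and for every $r\in(0,1/4]$, there is a mechanism that is
\begin{enumerate}
\item $r$-locally partially strategyproof, and
\item not $\rho$-partially strategyproof for any $\rho>2r^2$.
\end{enumerate}
\end{theorem}

Given $\varepsilon>0$, we have $r^{2-\varepsilon}>2r^2$ for all small $r$.
Thus the exponent $2$ in Theorem~\ref{thm:main} cannot be replaced by $2-\varepsilon$, which is Theorem~2 of \citet{MS20}.
Our mechanism, described in Appendix~\ref{app:tight}, looks only at the first choice of one agent.

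For a fixed $r$, there is still room for improvement.
A second choice of $v$ in the proof of Theorem~\ref{thm:main} gives the best bound that does not depend on the setting.

\begin{theorem}\label{thm:exact}
For $r\in(0,1)$ and $\rho\in(0,1]$, the following two statements are equivalent.
\begin{enumerate}
\item In every setting, each $r$-locally partially strategyproof mechanism is $\rho$-partially strategyproof.
\item We have $\rho\le r$ and
\begin{equation}\label{eq:exact}
(1-r^2)\rho+r^3\rho^2\le r^2.
\end{equation}
\end{enumerate}
\end{theorem}

This is proved in Appendix~\ref{app:exact}.
At $\rho=r$, condition \eqref{eq:exact} becomes
\begin{equation}\label{eq:threshold}
r(1-r)(1-r^2-r^3)\le0.
\end{equation}
For $r\in(0,1)$, the local and global requirements with the same bound $r$ are therefore equivalent in all settings if and only if $r^2+r^3\ge1$, that is, $r\ge0.7548\ldots$\,.
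\citet{MS20} say in passing, without proof, that this equivalence fails for every $r\in(0,1)$.
Theorem~\ref{thm:exact} corrects that comment and does not affect their theorems.

\begin{remark}
In the example that shows the necessity of \eqref{eq:exact}, the number of objects depends on $r$ and $\rho$.
We do not determine the best bound for each fixed number of objects.
\end{remark}

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

For $r\in(0,1]$, call $w:M\to[0,\infty)$ \emph{$r$-steep along} an order $Q$ if $w(k)\le r\,w(j)$ whenever $Q:j\succ k$.
It is enough to check this for adjacent objects.
An $r$-steep function satisfies $\URBI(r)$, because
\[
w(k)-\min w\le r\,w(j)-\min w\le r\,\bigl(w(j)-\min w\bigr).
\]

\begin{proof}[Proof of Theorem \ref{thm:main}]
The case $r=0$ is trivial: for $m\le2$ every misreport is local, and for $m\ge3$ no consistent utility function satisfies $\URBI(0)$.
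So let $r>0$, and let $\varphi$ be $r$-locally partially strategyproof.
Fix $i$ and $P_{-i}$, and write $f(Q)=\varphi_i(Q,P_{-i})$.
We first note that the local constraints survive ties.

\begin{claim}\label{claim:ties}
If $w$ is $r$-steep along $Q$ and $Q'$ is a neighbor of $Q$, then $w\cdot f(Q)\ge w\cdot f(Q')$.
\end{claim}

\begin{proof}[Proof of Claim \ref{claim:ties}]
For each $k$, add $\varepsilon(r/2)^k$ to the value of the $k$th object in $Q$, where $\varepsilon>0$.
The resulting function is consistent with $Q$ and still $r$-steep, so the inequality holds for it.
Let $\varepsilon\to0$.
\end{proof}

Let $u$ be consistent with $P$ and satisfy $\URBI(r^2)$.
Subtracting a constant does not affect \eqref{eq:ic}, so we may assume $\min u=0$.
Then $u$ is $r^2$-steep along $P$.

Take any $Q\ne P$.
Some adjacent pair in $Q$ is ordered differently by $P$.
Swap the lowest such pair and call the result $Q'$:
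\begin{align*}
Q&:\ t_1\succ\dots\succ t_p\succ b\succ a\succ c_1\succ\dots\succ c_s,\\
Q'&:\ t_1\succ\dots\succ t_p\succ a\succ b\succ c_1\succ\dots\succ c_s,
\end{align*}
where $p,s\ge0$.
By the choice of the pair, $P:a\succ b$ and $P:a\succ c_1\succ\dots\succ c_s$.
Define
\begin{equation}\label{eq:v}
v(b)=r\,u(a)-u(b)\ge0,\qquad v(a)=v(c_1)=\dots=v(c_s)=0.
\end{equation}
Then, for $k=p,\dots,1$ in turn, choose $v(t_k)$ so large that
\begin{equation}\label{eq:top}
u(j)+v(j)\le r\,v(t_k)\qquad\text{for all objects $j$ below $t_k$ in $Q$.}
\end{equation}

The function $v$ is $r$-steep along $Q$, and $u+v$ is $r$-steep along $Q'$.
Indeed, for both functions, \eqref{eq:top} covers the step from each $t_k$ to its successor.
The remaining values are, in order,
\[
\begin{array}{llllll}
v\text{ along }Q: & v(b), & 0, & 0, & \dots, & 0,\\[2pt]
u+v\text{ along }Q': & u(a), & r\,u(a), & u(c_1), & \dots, & u(c_s),
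\end{array}
\]
and we have $u(c_1)\le r^2u(a)$ and $u(c_{l+1})\le r^2u(c_l)\le r\,u(c_l)$.

Applying Claim~\ref{claim:ties} to both functions gives
\[
(u+v)\cdot\bigl(f(Q')-f(Q)\bigr)\ \ge\ 0\ \ge\ v\cdot\bigl(f(Q')-f(Q)\bigr),
\]
and hence $u\cdot f(Q')\ge u\cdot f(Q)$.
The order $Q'$ disagrees with $P$ on one pair fewer than $Q$ does.
Repeating the step therefore leads to $P$, and $u\cdot f(P)\ge u\cdot f(Q)$.
\end{proof}

\section{Proof of Theorem \ref{thm:tight}}\label{app:tight}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
Pick four objects $a,b,c,d$ and define the lotteries
\begin{align*}
x&=\Bigl(\frac14+\frac{r^2}2\Bigr)e_a+\Bigl(\frac14-\frac{r^2}2\Bigr)e_c+\frac12e_d,\\
y&=\Bigl(\frac14-\frac{r^2}2\Bigr)e_a+\Bigl(\frac14+\frac{r^2}2\Bigr)e_c+\frac12e_b.
\end{align*}
Agent $1$ receives $x$ if it ranks $a$ first, $y$ if it ranks $c$ first, and $e_j$ if it ranks any other object $j$ first.
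When agent $1$ receives the lottery $z$, every other agent receives the lottery $(q-z)/(\sum_jq_j-1)$.
This respects the capacities because $n-1\le\sum_jq_j-1$.
Only agent $1$ can influence the outcome, and the only swap that matters is that of its top two objects.
Note that
\begin{equation}\label{eq:xy}
u\cdot(x-y)=r^2\bigl(u(a)-u(c)\bigr)+\tfrac12\bigl(u(d)-u(b)\bigr).
\end{equation}

For statement 1, let agent $1$'s utility function $u$ satisfy $\URBI(r)$, normalized to $\min u=0$ and $\max u=1$.
Its second choice is then worth at most $r$, and all later choices are worth at most $r^2$.
\begin{itemize}
\item If the first choice is outside $\{a,c\}$, the truth yields the maximal utility $1$.
\item If the first choice is in $\{a,c\}$ and the second is not, the truth yields at least $1/4$ and the swap yields at most $r\le1/4$.
\item If the top two choices are $a$ and $c$ in either order, the first term on the right of \eqref{eq:xy} favors the truth by at least $r^2(1-r)\ge r^2/2$. The second term has absolute value at most $r^2/2$.
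\end{itemize}

For statement 2, it suffices to treat $2r^2<\rho<1$.
Let $u$ take the values $1,\rho,\rho^2,\rho^3,\dots$ along an order $a\succ b\succ c\succ d\succ\cdots$.
It is $\rho$-steep and so satisfies $\URBI(\rho)$.
By \eqref{eq:xy},
\[
u\cdot(x-y)=(1-\rho^2)(r^2-\rho/2)<0,
\]
so agent $1$ gains by ranking $c$ first.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

\begin{proof}[Proof that statement 2 implies statement 1]
We repeat the proof of Theorem~\ref{thm:main}, now with $u$ being $\rho$-steep along $P$.
In place of \eqref{eq:v}, set
\[
v(b)=\frac{r\,u(a)-u(b)}{1-r^2}\ge0,\qquad v(a)=r\,v(b),\qquad v(c_1)=\dots=v(c_s)=0,
\]
and choose the values $v(t_k)$ by \eqref{eq:top}.
Then $v$ is $r$-steep along $Q$, and $w=u+v$ satisfies
\[
w(a)=\frac{u(a)-r\,u(b)}{1-r^2},\qquad w(b)=r\,w(a).
\]
Since $\rho\le r$, the function $w$ is $r$-steep along $Q'$ provided that $u(c_1)\le r\,w(b)$ when $s\ge1$.
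If $P:b\succ c_1$, then $u(c_1)\le\rho\,u(b)\le r\,w(b)$.
Otherwise $P:a\succ c_1\succ b$, so $u(b)\le\rho^2u(a)$, and \eqref{eq:exact} gives
\[
r\,w(b)\ge\frac{r^2-r^3\rho^2}{1-r^2}\,u(a)\ge\rho\,u(a)\ge u(c_1).
\]
The last paragraph of the proof of Theorem~\ref{thm:main} now applies unchanged.
\end{proof}

\begin{proof}[Proof that statement 1 implies statement 2]
For each way in which statement 2 can fail, we give a counterexample with one agent and unit capacities.

\medskip\noindent
\emph{Case I: $\rho>r$.}
There are three objects $a,b,c$.
An agent who ranks $b$ first receives $b$.
Otherwise it receives $c$ with probability $1-r$, and whichever of $a$ and $b$ it ranks higher with probability $r$.
A misreport can be profitable only if it moves $b$ to the top, and a single swap does this from just two orders.
At $c\succ b\succ a$, the truth yields a lottery over $c$ and $b$, which is better than $b$.
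At $a\succ b\succ c$, the truth yields $r\,u(a)+(1-r)u(c)$, which is at least $u(b)$ under $\URBI(r)$.
So the mechanism is $r$-locally partially strategyproof.
However, for $r<\tau<\rho$, the values $1,\tau,0$ for $a,b,c$ satisfy $\URBI(\rho)$ and make it profitable to rank $b$ first.

\medskip\noindent
\emph{Case II: $\rho\le r$ and \eqref{eq:exact} fails.}
The left side of \eqref{eq:exact} increases with $\rho$, so \eqref{eq:threshold} fails as well.
Thus $r^2+r^3<1$, and we can choose $\lambda$ with $r+r^2<\lambda<1/r$.
Put
\[
\alpha=\frac{r^2}{1-r^2}+\varepsilon,\qquad\gamma=\frac{r^3}{1-r^2}+\varepsilon.
\]
Because \eqref{eq:exact} fails, we can take $\varepsilon>0$ so small that
\begin{equation}\label{eq:gain}
\alpha-\rho-\gamma\rho^2<0.
\end{equation}
Consider $m\ge4$ objects, among them $a,b,c$.
For a constant $K>0$, define the vectors
\[
g^a=\alpha e_a-e_b-\gamma e_c,\qquad g^c=0,\qquad g^j=K(\lambda e_j-e_a-e_c)\quad\text{for }j\notin\{a,c\}.
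\]
Let $u$ be $r$-steep along an order with first choice $j$ and second choice $k$, and let $u(j)=1$.
Then $u(k)\le r$, and all other values are at most $r^2$.
With $B=\alpha+1+\gamma\ge|u\cdot g^a|$, we obtain
\[
u\cdot(g^j-g^k)\ge
\begin{cases}
\alpha-r^2-r\gamma=\varepsilon(1-r) & \text{if }(j,k)=(a,c),\\
\gamma-r\alpha=\varepsilon(1-r) & \text{if }(j,k)=(c,a),\\
K(1-\lambda r)-B & \text{if }j\in\{a,c\},\ k\notin\{a,c\},\\
K(\lambda-r-r^2)-B & \text{if }j\notin\{a,c\},\ k\in\{a,c\},\\
K\lambda(1-r) & \text{if }j,k\notin\{a,c\}.
\end{cases}
\]
Fix $K$ so large that all five bounds are positive.
Let $\delta>0$ be the minimum of these bounds and of $\rho+\gamma\rho^2-\alpha$.
Neither $K$ nor $\delta$ depends on $m$.

It remains to turn the vectors $g^j$ into lotteries.
Let $\mathbf 1$ be the all-ones vector and $\sigma^j=\mathbf 1\cdot g^j$, so that $\sigma^j\in\{\alpha-1-\gamma,\ 0,\ K(\lambda-2)\}$.
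An agent who ranks $j$ first receives
\[
x^j=\frac1m\mathbf 1+\eta\Bigl(g^j-\frac{\sigma^j}m\mathbf 1\Bigr),
\]
where $\eta=\eta(m)>0$ is small enough that all entries are nonnegative.
The entries of $x^j$ sum to $1$, and for any two objects $j,k$,
\[
\frac1\eta\,u\cdot(x^j-x^k)=u\cdot(g^j-g^k)-(\sigma^j-\sigma^k)\,\frac{u\cdot\mathbf 1}m.
\]
Every $r$-steep $u$ with $\max u=1$ has $u\cdot\mathbf 1\le1/(1-r)$.
We can therefore fix $m$ so large that the last term has absolute value less than $\delta$ for all such $u$ and all $j,k$.

A consistent utility function in $\URBI(r)$ is $r$-steep once it is normalized to $\min u=0$ and $\max u=1$.
By the five bounds, swapping the top two objects is unprofitable for it, and other swaps have no effect.
So the mechanism is $r$-locally partially strategyproof.

Finally, let $u$ take the values $1,\rho,\rho^2,\dots$ along an order $a\succ b\succ c\succ\cdots$.
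This function satisfies $\URBI(\rho)$, and it is $r$-steep because $\rho\le r$.
Moreover, $u\cdot(g^a-g^c)$ is the left side of \eqref{eq:gain}, which is at most $-\delta$.
Hence $u\cdot(x^a-x^c)<0$, and the mechanism is not $\rho$-partially strategyproof.
\end{proof}

\end{document}
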